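\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A greedy construction of subset partition graphs\\
with strong adjacency and end-point count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  H\"ahnle showed that a subset partition graph with the singleton property and
  maximum degree $\Delta \geq 1$ can be subdivided so as to satisfy strong adjacency
  and end-point count, once every symbol is replaced by
  $r \geq \lceil 16\mathrm{e}\Delta \rceil$ copies.
  His proof combines a case analysis with Lov\'asz' Local Lemma.
  We give a short deterministic proof that needs neither.
  It works for every $r \geq \Delta + 5$, and no threshold depending only on
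  $\Delta$ can be smaller than $\Delta$.
\end{abstract}

\section{Introduction}

How large can the diameter of the graph of a $d$-dimensional polyhedron with $n$
facets be? The polynomial Hirsch conjecture predicts a bound polynomial in $n$
and $d$. Kalai and Kleitman~\cite{KK92} proved a quasi-polynomial bound, while
Santos~\cite{San12} showed that Hirsch's original guess $n-d$ fails even for polytopes.

One way to approach the question is to retain only a few combinatorial features of
polyhedra and ask what they imply. The connected layer families of Eisenbrand,
H\"ahnle, Razborov and Rothvo\ss~\cite{EHRR10}, for instance, obey a
quasi-polynomial bound but can have almost quadratic diameter.
Kim~\cite{Kim14} introduced a setting in which such features can be imposed
one by one.

\begin{definition}
  Let $S$ be a finite set of \emph{symbols}, let $d \geq 1$, and let
  $\mathcal{A} \subseteq \binom{S}{d}$.
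  A \emph{$d$-dimensional subset partition graph} (SPG) of $\mathcal{A}$ on $S$
  is a connected simple graph whose vertices are the blocks of a partition
  of~$\mathcal{A}$.
\end{definition}

The model is a simple polyhedron, with each vertex recorded as the set of facets
that contain it. We need the following properties from~\cite{Kim14,Hah12}.
An SPG has
\begin{itemize}
  \item the \emph{singleton property}, if every vertex consists of a single set;
  \item \emph{adjacency}, if any two members of $\mathcal{A}$ with exactly $d-1$
    common symbols lie in equal or adjacent vertices;
  \item \emph{strong adjacency}, if it has adjacency and any two adjacent vertices
    contain sets, one in each, with exactly $d-1$ common symbols; and
  \item \emph{end-point count}, if no $(d-1)$-set is contained in three members
    of $\mathcal{A}$.
\end{itemize}

The main theorem of H\"ahnle~\cite{Hah12} says that an SPG with the singleton
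property and maximum degree $\Delta \geq 1$ has a subdivision with all of these
properties, at the price of multiplying the dimension and the number of symbols
by any integer $r \geq \lceil 16\mathrm{e}\Delta \rceil$.
He arranges the new symbols in $r$ rows, and passes along each edge by changing
one row after another in a random order. A Localization Lemma shows that only
edges with a common end-point can interfere. An analysis of four cases shows that
two such edges do not interfere if their first two rows form disjoint pairs.
The Local Lemma then supplies orders that work for all edges at once.

Related constructions with two copies of each symbol appear in~\cite{Kim14},
one of them due to Santos. Bogart and Kim~\cite{BK14} later used such a doubling
to obtain SPGs of superlinear diameter with strong adjacency, end-point count and
the connectivity property known as dimension reduction. Santos~\cite{San13} built
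pseudomanifolds of exponential diameter from joins. These works construct
particular families, and we know of no other proof of H\"ahnle's theorem for
general graphs.

We prove the theorem for all $r \geq \Delta+5$ by a simpler argument.
From~\cite{Hah12} we keep the row-by-row interpolation, the idea of separating edges
by their initial rows, the count of three exceptional rows behind the Localization
Lemma, and the derivation of end-point count from the absence of triangles.
We make two changes.
First, H\"ahnle uses a single non-exceptional row to find a common end-point
of two interfering edges. We use all of these rows, which shows that the
interference takes place within three rows of that end-point. This removes the case
analysis. Second, it suffices to vary the first and the last row of each edge, and
these can be picked as in the usual greedy coloring of a graph.
This removes the probability. No result from the literature is used in the proof.

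\section{Obtaining both properties by a greedy choice of rows}

Let $G$ be a $d$-dimensional SPG on $S$ with the singleton property and maximum
degree $\Delta \geq 1$, and let $r \geq \Delta + 5$.
We identify each vertex $\{A\}$ with the set $A$ and write
$\widehat{A} = A \times [r]$. The $i$-th \emph{row} of $X \subseteq S \times [r]$
is $X|_i = \{ s \in S : (s,i) \in X \}$. In all sets that we construct, every row
has $d$ elements. Call two such sets \emph{close} if they have at least $rd-1$
common elements. Close sets may be equal, and they differ in at most one row.

Our aim is to replace each edge $e = AB$ by a path $P_e$ from $\widehat{A}$ to
$\widehat{B}$ in such a way that close sets always lie on a common path.
There are two steps.

\paragraph{Labels.}
Let $L = \{3, \dots, r-2\}$, so that $|L| \geq \Delta+1$.
Go through the edges in any order. For $e = AB$, choose distinct labels
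$\ell(A,e), \ell(B,e) \in L$, the first not yet used at $A$ and the second not yet
used at $B$. This is possible because at most $\Delta-1$ labels have been used at
each end-point, leaving at least two. In the end, the edges at any vertex
carry distinct labels there.

\paragraph{Paths.}
For each edge $e = AB$, with its end-points named in either order, list the rows as
\begin{equation}
  \label{eq:order}
  \ell(A,e),\quad 1,\ 2,\ \dots,\ r-1,\ r,\quad \ell(B,e),
\end{equation}
where the two labels are omitted from the increasing middle part.
Starting from $\widehat{A}$, turn the rows from $A$ into $B$ in this order,
finishing each row before beginning the next. A row takes $|A \setminus B|$ steps,
each of which exchanges an element of $A \setminus B$ for a new element of
$B \setminus A$. Let $P_e$ be the resulting sequence of sets.

\medskip
For example, take $r = 7$, $A = \{w,x\}$ and $B = \{y,z\}$, with $\ell(A,e) = 4$
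and $\ell(B,e) = 3$. The order is $4,1,2,5,6,7,3$, and $P_e$ may be read from left
to right in the following table.
\[
  \begin{array}{c|ccccccccc}
    \text{row} & \widehat{A} & & & & & & & & \widehat{B} \\ \hline
    1 & wx & wx & wx & yx & \cdots & yz & yz & yz & yz \\
    2 & wx & wx & wx & wx & \cdots & yz & yz & yz & yz \\
    3 & wx & wx & wx & wx & \cdots & wx & wx & yx & yz \\
    4 & wx & yx & yz & yz & \cdots & yz & yz & yz & yz \\
    5 & wx & wx & wx & wx & \cdots & yz & yz & yz & yz \\
    6 & wx & wx & wx & wx & \cdots & yz & yz & yz & yz \\
    7 & wx & wx & wx & wx & \cdots & yx & yz & yz & yz
  \end{array}
\]

Three facts can be read off from the construction.
\begin{enumerate}
  \item[(a)] Sets that are $t$ steps apart on $P_e$ have exactly $rd-t$ common
    elements, since no exchange is ever undone, even in part. Thus $P_e$ is a path
    of length $r|A \setminus B| \geq r$, and distinct sets on it are close exactly
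    when they are consecutive.
  \item[(b)] Each set on $P_e$ has at most one row that is not an end-point of $e$,
    namely the row being changed.
  \item[(c)] Let $C$ be either end-point of $e$, and let $X \neq \widehat{C}$ be a set
    on $P_e$ with at most three rows different from $C$. Then $X|_i \neq C$ for
    $i = \ell(C,e)$ and for no other $i \in L$. Indeed, the rows different from $C$
    form a non-empty initial segment of~\eqref{eq:order} if $C = A$ and a non-empty
    final segment if $C = B$, and $1, 2, r-1, r \notin L$.
\end{enumerate}

\begin{lemma}[Separation Lemma]
  \label{lemma:separation}
  Let $e \neq f$ be edges of $G$, and let $X$ on $P_e$ and $Y$ on $P_f$ be close.
  Then $e$ and $f$ have a common end-point $C$, and one of $X$ and $Y$
  equals $\widehat{C}$.
\end{lemma}

\begin{proof}
  Discard every index $i$ for which $X|_i \neq Y|_i$, or $X|_i$ is not an end-point
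  of $e$, or $Y|_i$ is not an end-point of $f$. By closeness and~(b), at most
  three indices are discarded, so some remain. For each remaining $i$, the set
  $X|_i = Y|_i$ is a common end-point of $e$ and $f$. Distinct edges have at most one
  common end-point; call it $C$. Hence $X$ and $Y$ each have at most three rows
  different from $C$.

  If neither were $\widehat{C}$, then by~(c) they would differ from each other in the
  two distinct rows $\ell(C,e)$ and $\ell(C,f)$, contradicting closeness.
\end{proof}

This is all that the theorem requires.

\begin{theorem}
  \label{thm:main}
  Suppose that $G$ is a $d$-dimensional SPG on $S$ with the singleton property and
  maximum degree $\Delta \geq 1$. For every integer $r \geq \Delta+5$ there is an
  $rd$-dimensional SPG $G'$ on $S \times [r]$ with the following properties.
  \begin{enumerate}
    \item The graph $G'$ is a subdivision of $G$, in which every edge has become
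      a path of length at least $r$.
    \item The vertex of $G'$ that corresponds to a vertex $\{A\}$ of $G$ is
      $\{A \times [r]\}$.
    \item $G'$ has the singleton property, strong adjacency and end-point count.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $G'$ be the union of the paths $P_e$, with each set forming a vertex by itself.
  Lemma~\ref{lemma:separation} with $X = Y$ shows that two of the paths can meet only
  in $\widehat{C}$, where $C$ is the common end-point of their edges.
  Together with~(a), this gives the first two claims. In particular, $G'$ is
  connected, so it is an SPG with the singleton property.

  Any two close sets of $G'$ lie on a common path, because the set $\widehat{C}$ in
  Lemma~\ref{lemma:separation} belongs to both $P_e$ and $P_f$. By~(a), two distinct
  sets of $G'$ are therefore close if and only if they are adjacent. This is strong
  adjacency. Three sets containing the same $(rd-1)$-set would now form a triangle,
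  and $G'$ has none because every edge of $G$ has been subdivided.
  This is end-point count.
\end{proof}

Since $\Delta + 5 \leq 6\Delta < 16\mathrm{e}\Delta$, Theorem~\ref{thm:main}
covers every value of $r$ allowed in~\cite{Hah12}. In the remaining case
$\Delta = 0$, the graph $G$ is a single vertex $\{A\}$, and the single vertex
$\{A \times [r]\}$ serves as $G'$ for every $r \geq 1$.

\section{The spindle construction}

An \emph{abstract spindle} is an SPG with two distinguished sets, its \emph{apices},
that partition the symbol set. Its \emph{length} is the distance between the
vertices that contain them. As in~\cite{Hah12}, let $G$ be a path that visits all
$d$-subsets of $[2d]$, one per vertex, beginning with $[d]$ and ending with its
complement. Here $\Delta \leq 2$, so Theorem~\ref{thm:main} applies with $r = 7$,
where the earlier bound asks for $r \geq 87$ when $\Delta = 2$.
The result is a $7d$-dimensional abstract spindle on $14d$ symbols
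with the singleton property, strong adjacency and end-point count.
Its length is at least $7\bigl(\binom{2d}{d}-1\bigr)$, which is exponential in $d$.

\section{Discussion}

Among thresholds that depend only on $\Delta$, the one in Theorem~\ref{thm:main}
is within $5$ of the best possible. To see this, consider a set $X$ in any $G'$ that
is a subdivision of $G$, has dimension $rd$, and satisfies the third claim of the
theorem. Strong adjacency makes every neighbor of $X$ contain an
$(rd-1)$-subset of $X$, and end-point count makes these subsets distinct.
Hence $\Delta \leq rd$. Every connected graph can be viewed as a $1$-dimensional
SPG with one symbol for each vertex, and in that case $r \geq \Delta$ is necessary.

For larger $d$ this argument gives only $r \geq \Delta/d$, and we have not determined
how far the multiplier can be lowered if it may depend on $d$ as well.
We also make no claim about dimension reduction. The problem raised in~\cite{Hah12}
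of preserving it when $G$ has cycles is not addressed by our choice of rows.

\end{document}
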